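\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\bf A Short Proof of Dynamic Programming and Viscosity Uniqueness for Controlled Diffusions on Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Gao and L\"u on stochastic control on a compact Riemannian manifold without boundary: the dynamic programming principle, the characterization of the value function as the unique viscosity solution of the Hamilton--Jacobi--Bellman equation, and its continuous dependence on the data. The control set is compact, the data are continuous, and, uniformly in time and control, the drift is $C^1$, the diffusion fields are $C^2$ and the costs are Lipschitz in the state. The diffusion may be controlled and degenerate. The proof uses a smooth embedding, It\^o calculus and mollification. It needs no curvature estimate, no Crandall--Ishii lemma and no regularity theory for parabolic equations.
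\end{abstract}

\section{Introduction and main results}

We first fix the notation. Let $(M,g)$ be a compact smooth Riemannian manifold without boundary, with Levi-Civita connection $D$ and distance $\rho$. We take $M$ connected, since components can be treated one at a time. Vector fields act on functions as derivations, so that the Hessian satisfies
\begin{equation}\label{hess}
Z^2\varphi=D^2\varphi(Z,Z)+D\varphi(D_ZZ).
\end{equation}

Let $T>0$, let $W$ be an $m$-dimensional Brownian motion with completed natural filtration $(\cF_t)$, and write $\E_t=\E(\,\cdot\mid\cF_t)$. Let $U\subset\R^k$ be nonempty and compact. A \emph{step control} on $[t,s]$ is a process which, on each interval $[t_j,t_{j+1})$ of some finite deterministic partition, equals an $\cF_{t_j}$-measurable $U$-valued random variable. The set $\cU[t,s]$ of admissible controls is the closure of the step controls in $L^2([t,s]\times\Omega)$. For $u\in\cU[t,T]$ and an $\cF_t$-measurable $M$-valued random variable $\xi$, the state equation and the cost are
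\begin{gather}
dX_s=b(s,X_s,u_s)\,ds+\sum_{i=1}^m\sigma_i(s,X_s,u_s)\circ dW^i_s,\qquad X_t=\xi,\label{sde}\\
\mathcal J(t,\xi;u)=\E_t\Big[\int_t^Tf(s,X_s,u_s)\,ds+h(X_T)\Big].\nonumber
\end{gather}
Here $b(t,\cdot,a)$ and $\sigma_i(t,\cdot,a)$ are vector fields for $a\in U$, and $f,h$ are real-valued.

\begin{assumption}\label{A}\leavevmode
\begin{itemize}
\item[1)] $b$, $\sigma_1,\dots,\sigma_m$ and $f$ are continuous on $[0,T]\times M\times U$.
\item[2)] $b(t,\cdot,a)$ is bounded in $C^1$ and each $\sigma_i(t,\cdot,a)$ is bounded in $C^2$, uniformly in $(t,a)$.
\item[3)] $h$ and $f(t,\cdot,a)$ are Lipschitz, uniformly in $(t,a)$.
\end{itemize}
\end{assumption}

\begin{remark}
This is the setting of Gao and L\"u \cite{GL}, without their conditions that $m\le\dim M$ and that $b,\sigma_i,D\sigma_i$ be Lipschitz in the control. The uniformity in 2) is not written in their Assumption~1.1, but it is used in the proof of their Proposition~2.1, and it cannot simply be omitted. Indeed, in a chart of the circle take $\sigma_i=0$ and $b(t,x)=2t\sin(\pi x/(2t^2))$, cut off away from $x=0$, with $b(0,\cdot)=0$. Then $b$ is continuous and each $b(t,\cdot)$ is smooth, yet both $0$ and $t^2$ solve \eqref{sde} for small $t$.
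\end{remark}

Put $\cL^a_t=b(t,\cdot,a)+\frac12\sum_i\sigma_i(t,\cdot,a)^2$.

\begin{definition}\label{defsol}
A solution of \eqref{sde} is a continuous adapted $M$-valued process with $X_t=\xi$ such that, for every $\varphi\in C^{1,2}([t,T]\times M)$,
\[
d\varphi(s,X_s)=(\partial_s+\cL_s^{u_s})\varphi(s,X_s)\,ds+\sum_i\big(\sigma_i(s,\cdot,u_s)\varphi\big)(s,X_s)\,dW^i_s .
\]
\end{definition}

The solution exists and is unique (Lemma \ref{state}). The control problem is to minimize $\mathcal J(t,\xi;u)$ over $u\in\cU[t,T]$.

Dynamic programming on manifolds goes back to Duncan \cite{Du}, where only the drift is controlled. Zhu \cite{Zhu} treated systems affine in the control, and obtained uniqueness of viscosity solutions for parallel diffusion fields, building on \cite{AFS}. Gao and L\"u \cite{GL} removed both restrictions. They prove the dynamic programming principle through a Nash embedding and an approximation of controls by ones independent of the past. They prove uniqueness through a manifold version of the Crandall--Ishii lemma, together with Jacobi field estimates for the Hessian of $\rho^2$. One could instead pass to Euclidean space and use the theory in \cite{CIL}. That still requires the Crandall--Ishii lemma, and with it Jensen's lemma and Alexandrov's theorem.

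Our proof uses none of these tools. It has three steps.
\begin{enumerate}
\item A backward recursion with finitely many times and control values converges to the value function $V$. This shows at once that $V$ is deterministic and satisfies the dynamic programming principle.
\item We take the sup-convolution of $V$ in an ambient Euclidean space and mollify it. Comparing two trajectories with the same noise and control shows that the result is almost a classical subsolution. Used as a test function, it shows that every viscosity supersolution lies above $V$.
\item The negative of a subsolution is a supersolution of each problem with a single control value and negated costs. So step 2, applied along the recursion of step 1, shows that every subsolution lies below $V$.
\end{enumerate}

Several of these ideas are classical. The recursion is Nisio's \cite{Ni}; see also \cite{Kr99}. Comparing sub- and supersolutions with the value function through smooth approximations is the strategy of Lions \cite{Li}. It was taken up in \cite{CGKPR}, where the smoothing relies on regularity for uniformly parabolic Bellman equations. Averaging translates of a subsolution is the idea of Krylov's method of shaking the coefficients \cite{Kr00,BJ}, and sup-convolutions are a standard tool \cite{JLS}. The closest recent argument we know is Qiu's \cite{Qiu}. It uses controlled trajectories and shaken value functions to prove comparison for random coefficients in $\R^d$, for a notion of viscosity solution with random test fields. Our contribution is the form of step 2, which needs no auxiliary control problem and uses $V$ only on $M$, and the reduction in step 3, which makes a second smoothing argument unnecessary.

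We now state the results. They are those of \cite[Section 1]{GL}, except that the comparison in Theorem \ref{visc} also allows semicontinuous functions. Throughout, $C$ denotes constants depending only on $M$, $T$, $m$ and the bounds on the data in Assumption \ref{A}.

\begin{theorem}\label{dpp}
Under Assumption \ref{A} there is a deterministic function $V$ on $[0,T]\times M$ such that, for all $t$ and all $\cF_t$-measurable $\xi$,
\begin{equation}\label{value}
V(t,\xi)=\essinf_{u\in\cU[t,T]}\mathcal J(t,\xi;u)\quad\text{a.s.}
\end{equation}
It satisfies $|V(t,x)-V(s,y)|\le C(\rho(x,y)+|t-s|^{1/2})$ and, for $0\le t<s\le T$,
\begin{equation}\label{DPP}
V(t,\xi)=\essinf_{u\in\cU[t,s]}\E_t\Big[\int_t^sf(r,X_r,u_r)\,dr+V(s,X_s)\Big]\quad\text{a.s.}
\end{equation}
\end{theorem}

For $\varphi\in C^2(M)$ let
\[
\cH^a_t\varphi=\cL^a_t\varphi+f(t,\cdot,a),\qquad \cH_t\varphi=\min_{a\in U}\cH^a_t\varphi .
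\]
By \eqref{hess}, $\cH^a_t\varphi=\frac12\sum_iD^2\varphi(\sigma_i,\sigma_i)+D\varphi\big(b+\frac12\sum_iD_{\sigma_i}\sigma_i\big)+f$, which is the Hamiltonian of \cite{GL}. If $\varphi$ also depends on time, $\cH_t\varphi$ means $\cH_t[\varphi(t,\cdot)]$. The Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{hjb}
\partial_tV+\cH_tV=0\ \text{ in }(0,T)\times M,\qquad V(T,\cdot)=h .
\end{equation}

\begin{definition}
An upper semicontinuous $v:(0,T]\times M\to\R$ is a \emph{viscosity subsolution} of \eqref{hjb} if $v(T,\cdot)\le h$, and $\partial_t\varphi+\cH_t\varphi\ge0$ at each point of $(0,T)\times M$ near which $\varphi$ is $C^{1,2}$ and at which $v-\varphi$ has a local maximum. A \emph{viscosity supersolution} is defined with lower semicontinuity, local minima and both inequalities reversed. A \emph{viscosity solution} is a function in $C([0,T]\times M)$ that is both.
\end{definition}

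\begin{theorem}\label{visc}
Under Assumption \ref{A}, $V$ is the unique viscosity solution of \eqref{hjb}. Moreover, $v\le V\le w$ on $(0,T]\times M$ for every viscosity subsolution $v$ and supersolution $w$.
\end{theorem}

\begin{corollary}\label{verif}
Suppose that Assumption \ref{A} holds and $V\in C^{1,2}([0,T]\times M)$. Then $V$ solves \eqref{hjb} classically on $[0,T]\times M$. A progressively measurable $U$-valued control $u$ is optimal if its trajectory satisfies $\cH_s^{u_s}V(X_s)=\cH_sV(X_s)$ for almost all $(s,\omega)$. In particular, a measurable feedback that minimizes the Hamiltonian is optimal whenever the closed-loop equation has a solution.
\end{corollary}

\begin{theorem}\label{cont}
For $j=1,2$, let $(b_j,\sigma_{ji},f_j,h_j)$ satisfy Assumption \ref{A}, and let $V_j$ be the corresponding viscosity solution. Then, for $0\le t\le T$,
\[
\max_M|V_1(t,\cdot)-V_2(t,\cdot)|\le C\sqrt{T-t}\,\Delta_t+(T-t)\max_{[t,T]\times M\times U}|f_1-f_2|+\max_M|h_1-h_2|,
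\]
where
\[
\Delta_t=\max_{[t,T]\times M\times U}\Big\{\|b_1-b_2\|_g+\sum_i\big(\|\sigma_{1i}-\sigma_{2i}\|_g+\|D_{\sigma_{1i}}\sigma_{1i}-D_{\sigma_{2i}}\sigma_{2i}\|_g\big)\Big\}.
\]
\end{theorem}

Section \ref{s2} treats the state equation, the recursion and the smoothing. Section \ref{s3} deduces the main results.

\section{Some preliminary results}\label{s2}

Assumption \ref{A} is in force from now on. Besides It\^o's formula and Gronwall's inequality, we quote two textbook facts.
\begin{itemize}
\item $M$ embeds smoothly in some $\R^N$, and there is a smooth retraction $p:O\to M$ of an open neighborhood $O$ of $M$ \cite[Chapter 6]{Lee}.
\item An It\^o equation in $\R^N$ whose coefficients are progressively measurable, bounded and uniformly Lipschitz in the state has a unique continuous adapted solution for each bounded $\cF_t$-measurable initial value \cite[Chapter 1, Section 6]{YZ}.
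\end{itemize}

\subsection{The state equation}

As in \cite{Zhu}, we fix a smooth embedding $\iota:M\to\R^N$, not necessarily isometric, and regard points and tangent vectors as elements of $\R^N$. The distances $|x-y|$ and $\rho(x,y)$ are equivalent on $M$. Indeed, $|x-y|\le C\rho(x,y)$ because $d\iota$ is bounded. Conversely, $p$ maps a short segment $[x,y]$ to a curve in $M$ of length at most $C|x-y|$, and for the remaining pairs it suffices that $\rho$ is bounded.

Define
\begin{equation}\label{beta}
\beta=\cL^a_t\iota=b+\tfrac12\sum_i\big(D_{\sigma_i}\sigma_i+D^2\iota(\sigma_i,\sigma_i)\big),\qquad c=(\beta,\sigma_1,\dots,\sigma_m).
\end{equation}
Then $c(t,\cdot,a)$ is bounded in $C^1$. It is also continuous in $(t,x,a)$, since a family of fields that is bounded in $C^2$ and continuous in $C^0$ is continuous in $C^1$, by the Arzel\`a--Ascoli theorem.

\begin{lemma}\label{state}
Equation \eqref{sde} has a unique solution. It satisfies
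\begin{equation}\label{ito}
dX_s=\beta(s,X_s,u_s)\,ds+\sum_i\sigma_i(s,X_s,u_s)\,dW_s^i,\qquad X_t=\xi,
\end{equation}
and $\E|X_s-\xi|^2\le C(s-t)$. If $\tilde X$ solves a second such equation, with data $\tilde c,\tilde\xi,\tilde u$, then
\begin{equation}\label{stab}
\E|X_s-\tilde X_s|^2\le C\,\E\Big[|\xi-\tilde\xi|^2+\int_t^s\max_{x\in M}|c(r,x,u_r)-\tilde c(r,x,\tilde u_r)|^2\,dr\Big].
\end{equation}
\end{lemma}

\begin{proof}
For $F\in C^2(O)$ the chain rule gives, on $M$,
\begin{equation}\label{chain}
\sigma_i(F|_M)=F'\sigma_i,\qquad \cL^a_t(F|_M)=F'\beta+\tfrac12\sum_iF''(\sigma_i,\sigma_i).
\end{equation}
So an $M$-valued solution of \eqref{ito} solves \eqref{sde}, by It\^o's formula for $\varphi(s,p(X_s))$. The converse follows by taking the coordinates as test functions.

Choose $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ on $M$, and extend $c$ to $\R^N$ as $\chi(z)c(t,p(z),a)$. The extension is bounded and uniformly Lipschitz in $z$, so \eqref{ito} has a unique solution $X$ in $\R^N$. To see that it stays in $M$ we adapt \cite[Section 1.2]{Hsu}. The smooth map
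\[
q(z)=\big(\chi(z)(z-p(z)),\,1-\chi(z)\big)
\]
is constant outside a compact set, vanishes on $M$, and satisfies $|q(z)|\ge\frac12\min\{1,\operatorname{dist}(z,M)\}$. The coefficients in It\^o's formula for $q(X)$ are bounded and Lipschitz in $z$, and they vanish on $M$ by \eqref{chain}. They are therefore bounded by $C|q|$. Thus $\E|q(X_s)|^2\le C\int_t^s\E|q(X_r)|^2dr$, and $q(X)\equiv0$.

Both estimates follow from \eqref{ito} by the It\^o isometry. The first uses that $c$ is bounded, and the second uses that $c$ is Lipschitz, together with Gronwall's inequality.
\end{proof}

\subsection{A finite recursion for the value}

For $t\le s$ and a Lipschitz function $\ell$ on $M$, set
\[
K_{t,s}(\xi,u;\ell)=\int_t^sf(r,X_r,u_r)\,dr+\ell(X_s),
\]
\[
P^a_{t,s}\ell(x)=\E K_{t,s}(x,a;\ell),\qquad S_{t,s}\ell(x)=\inf_{u\in\cU[t,s]}\E K_{t,s}(x,u;\ell),
\]
where $a\in U$ is read as a constant control. Estimate \eqref{stab} and the uniform continuity of $c$ and $f$ give two facts.
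\begin{itemize}
\item[(a)] $\E K_{t,s}(\cdot,u;\ell)$ is Lipschitz on $M$ with constant $C(1+\operatorname{Lip}\ell)$. Hence so are $P^a_{t,s}\ell$ and $S_{t,s}\ell$.
\item[(b)] If $\xi_n\to\xi$ and $u_n\to u$ in $L^2$, then $K_{t,s}(\xi_n,u_n;\ell)\to K_{t,s}(\xi,u;\ell)$ in $L^1$.
\end{itemize}
If $\alpha$ is $\cF_t$-measurable and takes finitely many values in $U$, then
\begin{equation}\label{markov}
\E_tK_{t,s}(\xi,\alpha;\ell)=P^\alpha_{t,s}\ell(\xi).
\end{equation}
For deterministic $(\xi,\alpha)$ this holds because $X$ depends only on the increments of $W$ after time $t$. For finitely-valued $(\xi,\alpha)$ it follows by pasting solutions along an $\cF_t$-measurable partition. For general $\xi$ it follows from (a) and (b).

Fix finite sets $U_1\subset U_2\subset\cdots$ with union dense in $U$. Given $t<s$ and $n$, let $t_j=t+j2^{-n}(s-t)$, and let $\cU_n$ be the set of $U_n$-valued step controls for this partition. The sets $\cU_n$ increase. Their union is dense in $\cU[t,s]$, since any step control is approximated by delaying its switching times to the grid and rounding its values. Define Lipschitz functions by
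\begin{equation}\label{rec}
\ell_{2^n}=\ell,\qquad \ell_j=\min_{a\in U_n}P^a_{t_j,t_{j+1}}\ell_{j+1}\quad(0\le j<2^n),\qquad S^n_{t,s}\ell=\ell_0 .
\end{equation}

\begin{lemma}\label{nisio}
For each $\xi$ and $n$ there is $u^n\in\cU_n$ with $\E_tK_{t,s}(\xi,u^n;\ell)=S^n_{t,s}\ell(\xi)$. Moreover, $S^n_{t,s}\ell$ decreases pointwise to $S_{t,s}\ell$, and
\begin{equation}\label{ess}
\essinf_{u\in\cU[t,s]}\E_tK_{t,s}(\xi,u;\ell)=S_{t,s}\ell(\xi).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\cU_n$, \eqref{markov} gives
\[
\E_{t_j}\Big[\int_{t_j}^{t_{j+1}}f(r,X_r,u_r)\,dr+\ell_{j+1}(X_{t_{j+1}})\Big]=P^{u_{t_j}}_{t_j,t_{j+1}}\ell_{j+1}(X_{t_j})\ge\ell_j(X_{t_j}).
\]
Equality holds if, successively for $j=0,1,\dots$, we let $u_{t_j}$ be the first element of $U_n$, in a fixed order, that attains the minimum \eqref{rec} at $X_{t_j}$. Call this control $u^n$. Summing over $j$, we obtain $\E_tK_{t,s}(\xi,u;\ell)\ge S^n_{t,s}\ell(\xi)$ for $u\in\cU_n$, with equality for $u^n$.

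In particular $S^n_{t,s}\ell(x)=\min_{u\in\cU_n}\E K_{t,s}(x,u;\ell)$, which decreases to $S_{t,s}\ell(x)$ by density and (b). Hence $\E_tK_{t,s}(\xi,u;\ell)\ge S_{t,s}\ell(\xi)$ for $u\in\bigcup_n\cU_n$, and then for all admissible $u$ by (b). The controls $u^n$ approach this bound, which proves \eqref{ess}.
\end{proof}

\subsection{Smooth approximate subsolutions}

\begin{lemma}\label{gen}
Let $\phi$, $D\phi$ and $D^2\phi$ be continuous on $[0,T]\times M$. As $\delta\downarrow0$, uniformly in $(t,x)\in[0,T-\delta]\times M$,
\[
S_{t,t+\delta}[\phi(t+\delta,\cdot)](x)=\phi(t+\delta,x)+\delta\,\cH_t\phi(x)+o(\delta).
\]
\end{lemma}

\begin{proof}
For $\ell=\phi(t+\delta,\cdot)$, Definition \ref{defsol} gives
\[
\E K_{t,t+\delta}(x,u;\ell)=\ell(x)+\E\int_t^{t+\delta}\cH_r^{u_r}\ell(X_r)\,dr .
\]
The function $(r,s,y,a)\mapsto\cH^a_r[\phi(s,\cdot)](y)$ is continuous on a compact set, and $\E|X_r-x|^2\le C\delta$. So the integrand may be replaced by $\cH_t^{u_r}[\phi(t,\cdot)](x)$, with an error $o(\delta)$ that is uniform in $(t,x,u)$. The resulting expression is minimized by a constant control.
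\end{proof}

The next lemma takes the place of the Crandall--Ishii lemma.

\begin{lemma}\label{smooth}
Let $v\in C([0,T]\times M)$ be Lipschitz in $x$, uniformly in $t$, and suppose that $v(t,\cdot)\le S_{t,s}[v(s,\cdot)]$ for all $t<s$. For each $\eta\in(0,T)$ there are $\delta\in(0,\eta)$ and $\psi\in C^{1,2}([0,T-\delta]\times M)$ such that
\[
|\psi-v|\le\eta,\qquad\partial_t\psi+\cH_t\psi\ge-\eta\qquad\text{on }[0,T-\delta]\times M .
\]
\end{lemma}

\begin{proof}
Let $L$ be the Lipschitz constant of $v$ for the Euclidean distance. In this proof $C$ may also depend on $L$. For $\eps>0$ define the continuous function
\[
v^\eps(t,z)=\max_{y\in M}\big\{v(t,y)-\eps^{-1}|z-y|^2\big\},\qquad(t,z)\in[0,T]\times\R^N .
\]

\smallskip\noindent{\bf Step 1. Small translates of $v^\eps$ almost satisfy the same inequality as $v$.}
Fix $t$, $x\in M$ and $e\in\R^N$ with $|e|\le\eps$, and let $y$ attain the maximum for $z=x+e$. Comparing with the competitor $x$ gives $|x+e-y|^2\le L\eps|x-y|+\eps^2$. Hence $|x-y|^2\le2L\eps|x-y|+4\eps^2$, and so
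\begin{equation}\label{close}
|x-y|\le C\eps,\qquad v(t,x)-\eps\le v^\eps(t,x+e)\le v(t,y)\le v(t,x)+C\eps .
\end{equation}

Let $s>t$ and $u\in\cU[t,s]$. Let $X$ and $Y$ be the trajectories that start from $x$ and $y$ at time $t$, both with control $u$. By \eqref{stab}, $\E|X_r-Y_r|^2\le C\eps^2$. Since $c$ is Lipschitz, It\^o's formula gives
\begin{align*}
\E|X_s+e-Y_s|^2&\le|x+e-y|^2+C\,\E\int_t^s\big(|X_r+e-Y_r|\,|X_r-Y_r|+|X_r-Y_r|^2\big)\,dr\\
&\le|x+e-y|^2+C\eps^2(s-t).
\end{align*}
Combining this with the hypothesis on $v$ at the point $y$, we find
\begin{align}
v^\eps(t,x+e)&=v(t,y)-\eps^{-1}|x+e-y|^2\nonumber\\
&\le\E\Big[\int_t^sf(r,Y_r,u_r)\,dr+v(s,Y_s)-\eps^{-1}|X_s+e-Y_s|^2\Big]+C\eps(s-t)\nonumber\\
&\le\E\Big[\int_t^sf(r,X_r,u_r)\,dr+v^\eps(s,X_s+e)\Big]+C\eps(s-t).\label{shift}
\end{align}
The last line uses that $f$ is Lipschitz and that $Y_s\in M$ competes in the definition of $v^\eps(s,X_s+e)$.

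\smallskip\noindent{\bf Step 2. Averaging in space.}
Let $\kappa$ be a smooth probability density on $\R^N$ supported in $\{|e|\le\eps\}$, and put
\[
\phi(t,z)=\int v^\eps(t,z+e)\kappa(e)\,de .
\]
Then $\phi$ and all its $z$-derivatives are continuous, and $|\phi-v|\le C\eps$ on $[0,T]\times M$ by \eqref{close}. The last line of \eqref{shift} does not involve $y$, and $X$ does not depend on $e$. We may therefore integrate \eqref{shift} against $\kappa$ and then take the infimum over $u$, to obtain
\[
\phi(t,x)\le S_{t,s}[\phi(s,\cdot)](x)+C\eps(s-t).
\]
By Lemma \ref{gen}, for fixed $\eps$ and uniformly in $(t,x)$ as $\delta\downarrow0$,
\begin{equation}\label{quot}
\frac{\phi(t+\delta,x)-\phi(t,x)}{\delta}+\cH_t\phi(x)\ge-C\eps-o(1).
\end{equation}

\smallskip\noindent{\bf Step 3. Averaging in time.}
Put $\psi(t,x)=\delta^{-1}\int_t^{t+\delta}\phi(r,x)\,dr$. Then $\psi\in C^{1,2}([0,T-\delta]\times M)$, and $\partial_t\psi$ is the difference quotient in \eqref{quot}. As $\delta\downarrow0$, the difference $\psi-\phi$ tends to zero uniformly together with its first two space derivatives. Hence $\cH_t\psi-\cH_t\phi\to0$ uniformly. Choose $\eps$ with $C\eps\le\eta/2$, and then $\delta$ small.
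\end{proof}

\section{Proofs of the main results}\label{s3}

\begin{proof}[\bf Proof of Theorem \ref{dpp}]
Define $V(t,\cdot)=S_{t,T}h$. Then \eqref{value} is \eqref{ess}, and $V$ is uniformly Lipschitz in $x$ by (a).

For $u\in\cU[t,T]$, uniqueness for the state equation gives
\[
\mathcal J(t,\xi;u)=\E_t\Big[\int_t^sf(r,X_r,u_r)\,dr+\mathcal J(s,X_s;u|_{[s,T]})\Big].
\]
Since $\mathcal J(s,X_s;u|_{[s,T]})\ge V(s,X_s)$, this proves ``$\ge$'' in \eqref{DPP}. Conversely, take $u\in\cU[t,s]$ and continue it on $[s,T]$ by the control $u^n$ that Lemma \ref{nisio} provides for the initial state $X_s$. The same identity gives
\[
V(t,\xi)\le\E_t\Big[\int_t^sf(r,X_r,u_r)\,dr+S^n_{s,T}h(X_s)\Big].
\]
As $n\to\infty$, $S^n_{s,T}h$ decreases to $V(s,\cdot)$, and ``$\le$'' follows by monotone convergence.

By \eqref{ess}, the identity \eqref{DPP} says that
\begin{equation}\label{flow}
V(t,\cdot)=S_{t,s}[V(s,\cdot)].
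\end{equation}
Therefore $|V(t,x)-V(s,x)|\le C(s-t)+C\sup_u\E|X_s-x|\le C\sqrt{s-t}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{visc}]
{\bf Step 1. $V$ is a viscosity solution.}
Let $V-\varphi$ have a local maximum at $(t_0,x_0)\in(0,T)\times M$. Cut $\varphi$ off, and add to it a constant and a large multiple of $|t-t_0|^4+|x-x_0|^4$. This does not change $\partial_t\varphi$, $D\varphi$ or $D^2\varphi$ at $(t_0,x_0)$, so we may assume that $V\le\varphi$ on $[0,T]\times M$, with equality at $(t_0,x_0)$. By \eqref{flow}, the monotonicity of $S$ and Lemma \ref{gen},
\[
\varphi(t_0,x_0)\le S_{t_0,t_0+\delta}[\varphi(t_0+\delta,\cdot)](x_0)=\varphi(t_0+\delta,x_0)+\delta\,\cH_{t_0}\varphi(x_0)+o(\delta).
\]
Hence $\partial_t\varphi+\cH_t\varphi\ge0$ at $(t_0,x_0)$. At a local minimum the same argument applies with the inequalities reversed. Finally, $V(T,\cdot)=h$.

\smallskip\noindent{\bf Step 2. Every supersolution $w$ satisfies $w\ge V$.}
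Fix $0<t_0<t_1<T$ and $\eta\in(0,T-t_1)$. By \eqref{flow}, Lemma \ref{smooth} applies to $V$. Let $\delta$ and $\psi$ be as in that lemma, and on $(t_0,T-\delta]\times M$ put
\[
\varphi(t,x)=\psi(t,x)+\eta t-\frac{\eta}{t-t_0},\qquad\text{so that}\qquad\partial_t\varphi+\cH_t\varphi>0 .
\]
The function $w-\varphi$ is lower semicontinuous and tends to $+\infty$ uniformly as $t\downarrow t_0$, so it attains its minimum. Since $w$ is a supersolution, it can do so only at $t=T-\delta$. As $|\psi-V|\le\eta$, it follows that for every $x\in M$,
\[
(w-V)(t_1,x)\ge\min_M\,(w-V)(T-\delta,\cdot)-\eta\Big(2+T+\frac1{t_1-t_0}\Big).
\]
Let $\eta\downarrow0$, so that $\delta\to0$. By compactness and lower semicontinuity, the lower limit of the right side is at least $\min_M(w(T,\cdot)-h)\ge0$.

\smallskip\noindent{\bf Step 3. Every subsolution $v$ satisfies $v\le V$.}
We claim that for $0<r<s\le T$, $a\in U$ and Lipschitz $\ell$,
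\begin{equation}\label{onestep}
v(s,\cdot)\le\ell\quad\Longrightarrow\quad v(r,\cdot)\le P^a_{r,s}\ell .
\end{equation}
Consider the control problem with the same vector fields, horizon $s$, control set $\{a\}$, running cost $-f$ and terminal cost $-\ell$. It satisfies Assumption \ref{A}, and its value function at time $r$ is $-P^a_{r,s}\ell$. If $-v-\varphi$ has a local minimum at a point of $(0,s)\times M$, then $v-(-\varphi)$ has a local maximum there, and so
\[
0\le-\partial_t\varphi+\cH_t(-\varphi)\le-\big(\partial_t\varphi+\cL^a_t\varphi-f(t,\cdot,a)\big)
\]
at that point. Since also $-v(s,\cdot)\ge-\ell$, the function $-v$ is a supersolution for this problem. Step 2, applied to this problem, gives \eqref{onestep}.

Now let $0<t<T$, and take the recursion \eqref{rec} on $[t,T]$ with $\ell=h$. Backward induction with \eqref{onestep} gives $v(t_j,\cdot)\le\ell_j$ for all $j$. Thus $v(t,\cdot)\le S^n_{t,T}h$, which tends to $V(t,\cdot)$.

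\smallskip
By Steps 2 and 3, a viscosity solution equals $V$ on $(0,T]\times M$, and also at $t=0$ by continuity.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{verif}]
Using $V$ as its own test function gives \eqref{hjb} for $0<t<T$, and continuity gives it at the endpoints. Every progressively measurable $U$-valued $u$ is admissible: approximate it in $L^2$ by adapted $\R^k$-valued step processes and move their values to nearest points of $U$ by a Borel map, which at most doubles the error. Definition \ref{defsol} and \eqref{hjb} now give
\[
\mathcal J(t,\xi;u)-V(t,\xi)=\E_t\int_t^T\big(\cH_s^{u_s}V-\cH_sV\big)(X_s)\,ds,
\]
and the right side vanishes under the stated condition.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{cont}]
By Theorem \ref{visc}, $V_j$ is the value function of the $j$-th problem. By \eqref{beta}, $|c_1-c_2|\le C\Delta_t$ on $[t,T]\times M\times U$. Let $X^1$ and $X^2$ be the trajectories of the two systems from the same point $(t,x)$ with the same control. Estimate \eqref{stab} gives $\E|X^1_s-X^2_s|\le C\sqrt{T-t}\,\Delta_t$. Since $f_1$ and $h_1$ are Lipschitz, the two expected costs differ by at most
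\[
C\sqrt{T-t}\,\Delta_t+(T-t)\max_{[t,T]\times M\times U}|f_1-f_2|+\max_M|h_1-h_2| .
\]
This bound does not depend on the control, so it also holds for the two infima.
\end{proof}

\end{document}
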